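# The Rate Cost of Collaborative Sensing as Information Leakage: Multiple-Access ISAC With Nested Echoes or Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user multiple access channel is studied in which the transmitters estimate state parameters from echo signals, and one may describe its echo to the other. The best known inner bound makes the receiver decode this description, at a cost in sum rate. The best known outer bound subtracts nothing for it. For two classes of channels, the true cost is shown to be an information leakage, although the model has no secrecy constraint.

In the first class, transmitter 1 observes the input and echo of transmitter 2. Given that input and a signal seen by all three terminals, the measurements and parameters are independent of the input of transmitter 1 and of the remaining channel output. The capacity-distortion region of this class is determined in single-letter form.

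In the second class, transmitter 1 sends packets that transmitter 2 always overhears and that reach the receiver with probability $\lambda$. Transmitter 2 has a separate link, and the measurements do not depend on the inputs. At every distortion above the minimum, the cost tends, as the packets grow, to $\lambda$ times the minimum leakage of secure lossy source coding. The known inner bound pays at least the full leakage.

**Index Terms:** Integrated sensing and communication, multiple access channels, capacity-distortion region, secure source coding.

## I. Introduction

In integrated sensing and communication (ISAC), a transmitter uses the reflections of data signals to learn about its surroundings. When several transmitters share a channel, one with a good view of a target can also pass its measurements to one with a poor view. This traffic occupies the same medium as the data.

Kobayashi, Caire and Kramer [1] measured the performance of a single ISAC link by a capacity-distortion function. Kobayashi *et al.* [2] extended the model to the multiple access channel (MAC), and Ahmadipour and Wigger [3] let the transmitters exchange compressed echoes. To our knowledge, the best general bounds are those of Liu, Li, Liu, Ong and Yener [4]. In their inner bound, transmitter 1 forms a description $V_{1,c}$ of its echo $Z_1$, both transmitters retransmit it, and the receiver decodes it. The sum-rate bound $I(X_1X_2;Y)$ is then reduced by

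$$I(V_{1,c};Z_1\,|\,UU_1U_2X_1X_2Y).\tag{1}$$

Their outer bound has no such term. Its sensing constraints restrict the input distribution but subtract nothing from the rates.

The receiver does not want the description. We therefore ask what (1) measures, and whether it is a property of the channel or only of the scheme.

Related studies place the estimator at the receiver, both for the MAC [5], [6] and for a single link. In state amplification [7], the data rate and the information conveyed about the state share one budget. Secure source coding instead asks how little an eavesdropper must learn when a source is described in public. Prabhakaran and Ramchandran [8] solved the lossless problem, and Villard and Piantanida [9] solved the lossy one. Encoders that know the decoder's side information are treated in [10], and [11] shows that uncoded transmission can leak less than a separation-based scheme.

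### A. Contributions

Our starting point is that whatever the receiver learns about past echoes from later transmissions is lost to the messages, whether or not it decodes anything. The transmitters should therefore treat their own receiver as an eavesdropper on the sensing traffic. We make this exact in two settings, both with one-way collaboration.

- For *nested channels* (Definition 2), we prove a converse that matches the inner bound of [4] at all rates and distortions. The penalty (1) is thus unavoidable on this class. No ordering is assumed between the side information of the receiver and that of transmitter 2.
- For *packet channels* (Definition 3), we show that the cost is at least $\lambda L(D)$, where $L$ is the leakage function of [9]. A scheme that hides each description in a single data packet approaches this value for long packets, at every distortion above the minimum. For a class of lossless problems it is exactly optimal at finite packet length. The bounds of [4] leave the whole interval from $0$ to $L(D)$ open.

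Both converses build on the single-letterization of [9]. For nested channels two further steps are needed. One accounts for a decoder that transmits, and so might cancel the description at the receiver. The other merges the two layers of [9] into the single description of [4].

### B. Organization and Notation

Section II gives the model, Section III the results, and Section IV three examples. Section V concludes, and the appendices contain the proofs.

All alphabets are finite and logarithms are binary. We write $X^i=(X_1,\dots,X_i)$, $X_{i+1}^n=(X_{i+1},\dots,X_n)$ and $\bar k=3-k$. The binary entropy function is $h$, and $p*d=p(1-d)+d(1-p)$.

## II. System Model

We use the model of [4]. The channel state $S$ and the sensing parameters $S_1,S_2$ (called $S_{T_1},S_{T_2}$ there) are jointly i.i.d. A memoryless channel $P_{YZ_1Z_2|X_1X_2S}$ delivers $Y$ to the receiver and the echo $Z_k$ to transmitter $k$. Only the law $P(y,z_1,z_2,s_1,s_2|x_1,x_2)$, averaged over $S$, matters below.

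**Definition 1.** The messages $W=(W_1,W_2)$ are independent and uniform, with rates $R_1,R_2$. Transmitter $k$ sends $X_{k,i}=f_{k,i}(W_k,Z_k^{i-1})$ and estimates $S_k^n$ from $(X_k^n,Z_k^n)$. The receiver decodes $W$ from $Y^n$. The region $\mathcal C(D_1,D_2)$ is the closure of the rate pairs achievable with vanishing error probability and

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[d_k(S_{k,i},\hat S_{k,i})]\le D_k,\qquad k\in\{1,2\},$$

where $d_1,d_2$ are bounded.

In both classes below, $A$ is a measurement of transmitter 1, $B$ is a measurement of transmitter 2, and $E$ is side information at the receiver.

**Definition 2.** A channel is *nested* if

$$Y=(Y_0,G,E),\qquad Z_2=(G,B),\qquad Z_1=(X_2,G,A,B),$$

and its law factors as

$$P(y_0,g|x_1,x_2)\,P(a,b,e,s_1,s_2|x_2,g).\tag{2}$$

It is *passive* if the second factor does not depend on $(x_2,g)$.

**Remark 1.** The first factor is an arbitrary MAC, of whose output the part $G$ is fed back. If $(X_2,G)$ determines $X_1$, as for an adder, the measurements may depend on both inputs in any way. The class excludes the case in which transmitter 1 senses noise in $G$ that the other terminals cannot separate from $X_1$.

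**Definition 3.** A *packet channel* has $X_1\in\{0,1\}^m$ and

$$Y=(Y_1,Y_2,E),\qquad Z_1=A,\qquad Z_2=(X_1,B).$$

Here $Y_1=X_1$ with probability $\lambda\in(0,1)$, and otherwise $Y_1$ is an erasure. The output $Y_2$ comes from a memoryless channel with input $X_2$ and capacity $C_2$. The tuple $(A,B,E,S_2)$ has an arbitrary fixed law. This tuple, the erasure and the noise of the second link are independent of one another and of the current inputs. Only transmitter 2 has a sensing task, and the region is denoted $\mathcal C_m(D)$.

## III. Main Results

We first relate the sum rate to leakage for arbitrary channels. We then treat the two classes and compare each result with [4].

### A. Sum Rate and Leakage

Define the *leakage* of a code as

$$\Lambda_n=\frac1n\Big[\sum_{i=1}^nH(Z_{1,i}Z_{2,i}|X_{1,i}X_{2,i}Y_i)-H(Z_1^nZ_2^n|WY^n)\Big].\tag{3}$$

The sum is the uncertainty about the echoes that the channel uses leave individually. The last term is what remains after the whole transmission. For packet channels and passive nested channels, (3) takes the familiar form

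$$n\Lambda_n=I(A^nB^n;WY^n|E^n).\tag{4}$$

The following accounting is in the spirit of [7].

**Lemma 1.** *Every code on every channel satisfies*

$$I(W;Y^n)+n\Lambda_n\le\sum_{i=1}^nI(X_{1,i}X_{2,i};Y_i).$$

*Proof:* The inputs are functions of $W$ and past echoes, so
$$H(Y^nZ_1^nZ_2^n|W)=\sum_iH(Y_iZ_{1,i}Z_{2,i}|X_{1,i}X_{2,i}).$$
Subtracting $H(Z_1^nZ_2^n|WY^n)$ gives $H(Y^n|W)=\sum_iH(Y_i|X_{1,i}X_{2,i})+n\Lambda_n$. Now use $H(Y^n)\le\sum_iH(Y_i)$. ∎

For a fixed law of $(A,B,E,S_2)$, let $D_{\min}=\min_g\mathbb E[d_2(S_2,g(A,B))]$. For $D\ge D_{\min}$ define

$$L(D)=\min\big\{I(K;A|E)+I(V;A|KB)\big\}.\tag{5}$$

The minimum is over $V$ with $V-A-(B,E,S_2)$, functions $K$ of $V$, and estimators $g$ with $\mathbb E[d_2(S_2,g(V,B))]\le D$. The support lemma [13] bounds the alphabets, so the minimum exists and $L$ is lower semicontinuous. Time sharing shows that $L$ is convex.

When $S_2=A$, [9, Theorem 1] identifies $L(D)$ as the least asymptotic value of $\frac1nI(A^n;J|E^n)$ over public descriptions $J$ of $A^n$ that let the holder of $B^n$ reach distortion $D$. We write $L^\circ(D)$ for (5) with $(A,B)$ in place of $A$, which corresponds to an encoder that also knows $B$.

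### B. Capacity-Distortion Region of Nested Channels

In a nested channel, everything transmitter 2 hears from transmitter 1 also reaches the receiver. The description is therefore public, and Lemma 1 converts its leakage into a rate loss.

**Theorem 1.** *For a nested channel, $\mathcal C(D_1,D_2)$ is the set of nonnegative pairs $(R_1,R_2)$ such that*

$$I(V;A|X_2GB)\le I(T;G|X_2U),\tag{6a}$$
$$R_1\le I(X_1;Y_0G|X_2UT),\tag{6b}$$
$$R_2\le H(X_2|U),\tag{6c}$$
$$R_1+R_2\le I(X_1X_2;Y)-I(V;AB|X_2GE),\tag{6d}$$

*and*

$$\mathbb E[d_1(S_1,g_1(Z_1))]\le D_1,\qquad \mathbb E[d_2(S_2,g_2(V,X_2,Z_2))]\le D_2,\tag{7}$$

*for some input law $P_UP_{TX_1|U}P_{X_2|U}$, test channel $P_{V|Z_1}$ and functions $g_1,g_2$. One may take $|\mathcal U|\le|\mathcal X_1||\mathcal X_2|+2$, $|\mathcal T|\le|\mathcal X_1|+1$ and $|\mathcal V|\le|\mathcal Z_1|+2$.*

*Proof:* See Appendix B. ∎

**Remark 2.** The penalty in (6d) is (1). Nothing is gained on this class by letting the receiver treat part of the description as noise, by uncoded transmission, or by cancellation at transmitter 2.

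**Remark 3.** The region remains an outer bound when the echo of transmitter 1 is any function of $(X_2,G,A,B)$. With $G,E$ constant and no sensing task, it is the one-sided strictly causal cribbing region of [12].

**Corollary 1.** *Consider a passive nested channel and distortions attainable from $(A,B)$. Let $C=\max_{P_{X_1X_2}}I(X_1X_2;Y)$. Every pair in $\mathcal C(D_1,D_2)$ satisfies*

$$R_1+R_2\le C-L^\circ(D_2).\tag{8}$$

*This is the sum capacity if some law $P_UP_{X_1|U}P_{X_2|U}$ attaining $C$ has $H(X_2|U)\ge C$ and $I(X_1;G|X_2U)\ge H(A|B)$. Every code sequence that attains (8) has $\Lambda_n\to L^\circ(D_2)$.*

*Proof:* See Appendix B. ∎

Under these conditions, a code designed only for throughput conceals the measurements from the receiver as well as any code with the same distortion can.

### C. Capacity-Distortion Region of Packet Channels

When transmitter 2 hears more than the receiver, two savings are available. A receiver that decodes the description can use $E$ to lower its cost. A receiver that ignores it pays only for the fraction $\lambda$ that arrives.

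The two savings can be combined. Transmitter 1 adds a whole description, without channel coding, to a single packet of its data codeword. Transmitter 2 decodes the data and subtracts it. The receiver sees additive noise that it can partly predict from $E$, and that costs nothing when the packet is erased.

For $\pi\ge0$, let

$$\mathcal R_m(\pi)=\{(R_1,R_2)\in\mathbb R_+^2:\ R_2\le C_2,\ \ R_1+R_2\le\lambda m+C_2-\pi\}.$$

**Theorem 2.** *Consider packet channels with $\lambda$, the second link and the law of $(A,B,E,S_2)$ fixed.*

1. *For all $m$ and $D\ge D_{\min}$, $\ \mathcal C_m(D)\subseteq\mathcal R_m(\lambda L(D))$.*
2. *For $D>D_{\min}$, $\delta>0$ and all sufficiently large $m$, $\ \mathcal C_m(D)\supseteq\mathcal R_m(\lambda L(D)+\delta)$.*
3. *Let $S_2=A$ with Hamming distortion. Suppose $P_{E|A}$ is more capable than $P_{B|A}$, that is, $I(A;E)\ge I(A;B)$ for every law of $A$. If $(1-\lambda)m\ge\log|\mathcal A|+C_2$, then $\mathcal C_m(0)=\mathcal R_m(\lambda H(A|E))$.*

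*Proof:* See Appendix C. ∎

**Proposition 1.** *For a packet channel and $D\ge D_{\min}$, the inner bound of [4] has sum rate at most $\lambda m+C_2-L(D)$. The outer bound of [4] contains $\mathcal R_m(0)$ whenever $m\ge\max\{\log|\mathcal S_2|,\,C_2/(1-\lambda)\}$.*

*Proof:* See Appendix D. ∎

Hence both bounds are strictly loose for long packets whenever $D>D_{\min}$ and $L(D)>0$.

## IV. Numerical Examples

In all three examples only transmitter 2 senses. The parameter $S_2=A$ is a fair bit, and the distortion is Hamming.

### A. The Cost of Sensing on an Adder Channel

Take a passive nested channel with $G=X_1+X_2 \pmod 4$, quaternary inputs and constant $Y_0$. Theorem 1 reduces to

$$R_1\le2-I(V;A|B),\qquad R_1+R_2\le2-I(V;AB|E),\tag{9}$$

over test channels $P_{V|AB}$ that meet the distortion. For necessity, add (6a) and (6b) and absorb $(X_2,G)$ into $V$. For sufficiency, take independent uniform inputs, constant $U$, and $T$ an erased copy of $X_1$.

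**Example 1.** Let $B\sim\mathrm{Bern}(\beta)$ be independent of $A$. Let $E=A$ if $B=0$, and let $E$ be an independent fair bit if $B=1$. Thus the transmitters know when the receiver's side information is faulty. At zero distortion the region is

$$R_1\le1,\qquad R_1+R_2\le2-h(\beta/2).$$

To see this, note that $A=g(V,B)$ gives $I(V;A|B)=1$ and $I(V;AB|E)=H(AB|E)-H(B|VE)$. The bit $E\oplus g(V,0)$ is zero when $B=0$ and fair when $B=1$, exactly as $E\oplus A$ is. Therefore

$$H(B|VE)\le H(B|E\oplus A)=H(B|AE).$$

So $I(V;AB|E)\ge H(A|E)=h(\beta/2)$, with equality for $V=A$.

For $\beta=0.2$ the sum capacity is about $1.531$. The outer bound of [4] allows $2$ (see Appendix D). Revealing $B$ to the receiver would raise the sum capacity to $2-\beta=1.8$, so that genie cannot give a tight converse.

**Example 2.** Let $B$ be a fair bit and $E=A\oplus B\oplus N$, where $N\sim\mathrm{Bern}(p)$ and $A,B,N$ are independent. For $0\le D\le1/2$ the region is

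$$R_1\le1+h(D),\qquad R_1+R_2\le2-h(p*D)+h(D).$$

It is achieved by passing $A\oplus B$ through a binary symmetric channel with crossover probability $D$ to obtain $V$.

Conversely, the error $\Delta=A\oplus g(V,B)$ is independent of $N$ and has mean at most $D$. Hence $I(V;A|B)\ge1-h(D)$ and

$$I(V;AB|E)\ge I(N;VBE)\ge I(N;N\oplus\Delta)\ge h(p*D)-h(D).$$

The optimal description uses $B$, although $B$ is independent of the target.

### B. The Two Savings Can Be Obtained Together

**Example 3.** Take a packet channel with $m=4$, $\lambda=1/2$ and $C_2=1$. Let $B$ be constant and $E=A\oplus N$, with $N$ independent of $A$ and $H(N)=1/2$.

By part 3 of Theorem 2, the sum capacity at zero distortion is $2.75$. By Proposition 1, the inner bound of [4] gives at most $2.5$ and its outer bound allows $3$. Reserving a quarter of the packets for the measurements also gives only $2.5$.

## V. Conclusion

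For nested channels, we determined the capacity-distortion region and showed that the sum-rate penalty of [4] is an unavoidable leakage. For packet channels above the minimum distortion, the long-packet cost is the minimum leakage of secure source coding multiplied by the probability of reception.

The general region remains open. Our results do not cover two-way exchange of measurements, and they do not determine the lossy region at a fixed packet length.

## Appendix A: Two Lemmas

The first lemma is the single-letterization of [9] with time reversed. It does not require an i.i.d. source.

**Lemma 2.** *Suppose that, given $(F,\tilde A^n)$, the triples $(\tilde B_i,\tilde E_i,\tilde S_i)$ are independent with laws $P(\cdot|\tilde A_i)$. Put*

$$K_i=(F,\tilde B^{i-1},\tilde E_{i+1}^n),\qquad V_i=(K_i,\tilde A_{i+1}^n,\tilde B_{i+1}^n).$$

*Then $V_i-\tilde A_i-(\tilde B_i,\tilde E_i,\tilde S_i)$, and*

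$$H(\tilde A^n|F\tilde B^n)=\sum_iH(\tilde A_i|V_i\tilde B_i),\tag{10}$$
$$H(\tilde A^n|F\tilde E^n)=\sum_i\big[H(\tilde A_i|K_i\tilde E_i)-I(V_i;\tilde A_i|K_i\tilde B_i)\big].\tag{11}$$

*Proof:* The Markov chain follows directly from the hypothesis, as does $\tilde A_i-(F,\tilde B^n,\tilde A_{i+1}^n)-\tilde E_{i+1}^n$. The chain rule, run backward in time, then gives (10).

Telescoping $H(\tilde B^i\tilde E_{i+1}^n|F)$ over $i$ gives

$$H(\tilde B^n|F)-H(\tilde E^n|F)=\sum_i\big[H(\tilde B_i|K_i)-H(\tilde E_i|K_i)\big].$$

Also $H(\tilde B^n|F\tilde A^n)=\sum_iH(\tilde B_i|K_i\tilde A_i)$, and likewise for $\tilde E^n$. Hence

$$\begin{aligned}H(\tilde A^n|F\tilde E^n)-H(\tilde A^n|F\tilde B^n)&=I(\tilde A^n;\tilde B^n|F)-I(\tilde A^n;\tilde E^n|F)\\&=\sum_i\big[I(\tilde A_i;\tilde B_i|K_i)-I(\tilde A_i;\tilde E_i|K_i)\big]\\&=\sum_i\big[H(\tilde A_i|K_i\tilde E_i)-H(\tilde A_i|K_i\tilde B_i)\big].\end{aligned}$$

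Adding (10) gives (11). ∎

The second lemma shows that one layer suffices when the encoder knows the decoder's side information. A description made independent of that side information appears, for a binary example, in [10].

**Lemma 3.** *Let $\tilde B$ be a function of $\tilde A$, let $K$ be a function of $V$, and let $V-\tilde A-(E',\tilde S)$. There is a finite $V^*$ with $V^*-\tilde A-(E',\tilde S)$ such that $V$ is a function of $(V^*,\tilde B)$ and*

$$I(V^*;\tilde A|\tilde B)=I(V;\tilde A|\tilde B),$$
$$I(V^*;\tilde A|E')\le I(K;\tilde A|E')+I(V;\tilde A|K\tilde B).$$

*Proof:* By the functional representation lemma [13], there is a finite $\Theta$, independent of $(K,\tilde B)$, such that $V$ is a function of $(\Theta,K,\tilde B)$. Draw $\Theta$ from its conditional law given $(V,\tilde B)$, independently of everything else, and set $V^*=(K,\Theta)$. The Markov chain holds because $\tilde B$ is a function of $\tilde A$. By construction,

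$$I(\Theta;\tilde A|K\tilde B)=I(\Theta V;\tilde A|K\tilde B)=I(V;\tilde A|K\tilde B).$$

Adding $I(K;\tilde A|\tilde B)$ proves the equality. For the inequality,

$$I(\Theta;\tilde A|KE')\le I(\Theta;\tilde AE'|K)=I(\Theta;\tilde A|K)=I(\Theta;\tilde A|K\tilde B),$$

where the last step uses $I(\Theta;\tilde B|K)=0$. Now add $I(K;\tilde A|E')$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

### A. Achievability

In [4, Theorem 1], set $U_1=T$, $U_2=X_2$ and $V_{1,c}=V$, and make the other descriptions constant. That theorem then states that a nonnegative rate pair is achievable if

$$\begin{aligned}\alpha&\triangleq I(T;Z_2|UX_2)-I(V;X_1Z_1|UTX_2Z_2)\ge0,\\R_1&\le\alpha+I(X_1;YV|UTX_2),\\R_2&\le I(X_2;Z_1|UTX_1),\\R_1+R_2&\le I(X_1X_2;Y)-I(V;Z_1|UTX_1X_2Y).\end{aligned}$$

The distortions are those of the best estimators based on $(X_1,X_2,Z_1)$ and on $(X_2,T,Z_2,V)$.

By (2), we have $(U,T,X_1,Y_0)-(X_2,G)-(A,B,E,V)$. Consequently,

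$$\begin{aligned}\alpha&=I(T;G|X_2U)-I(V;A|X_2GB),\\I(X_1;YV|UTX_2)&=I(X_1;Y_0G|X_2UT),\\I(V;Z_1|UTX_1X_2Y)&=I(V;AB|X_2GE).\end{aligned}$$

Since $Z_1$ contains $X_2$, also $I(X_2;Z_1|UTX_1)=H(X_2|U)$. So (6) and (7) imply all the conditions above.

### B. Converse

Fix a code, and let $\epsilon_n\to0$ denote the Fano term. Put

$$\tilde A=Z_1=(X_2,G,A,B),\qquad\tilde B=(X_2,G,B),\qquad\tilde E=(G,E),$$
$$U_i=\tilde B^{i-1},\qquad T_i=(\tilde A^{i-1},Y_0^{i-1}).$$

The variables $(E_i,S_{1,i},S_{2,i})$ are never fed back. By (2), given $(W,\tilde A^n,Y_0^n)$ they are independent over $i$, with laws depending only on $\tilde A_i$. Lemma 2 therefore applies with $F=W_2$ and $\tilde S=(S_1,S_2)$. Let $K_i,V_i$ be as in that lemma.

*1) Input law.* The pmf of $(W_1,W_2,T_i)$ involves $w_2$ only through the factor

$$P(w_2)\prod_{j<i}\mathbf 1\{x_{2,j}=f_{2,j}(w_2,z_2^{j-1})\},$$

which is a function of $(w_2,u_i)$. Hence $W_2-U_i-(W_1,T_i)$. Now $X_{1,i}$ is a function of $(W_1,T_i)$ and $X_{2,i}$ is a function of $(W_2,U_i)$. It follows that

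$$X_{2,i}-U_i-(T_i,X_{1,i}),\qquad H(G_i|W_2T_i)=H(G_i|X_{2,i}T_i).\tag{12}$$

*2) Individual rates.* Using $W-(\tilde A^n,Y_0^n)-Y^n$ and (2),

$$\begin{aligned}n(R_1-\epsilon_n)&\le I(W_1;\tilde A^nY_0^n|W_2)=\sum_iI(W_1;G_iY_{0,i}|W_2T_i)\le\sum_iI(X_{1,i};G_iY_{0,i}|X_{2,i}T_i),\\n(R_2-\epsilon_n)&\le I(W_2;\tilde A^nY_0^n|W_1)=\sum_iI(W_2;X_{2,i}|W_1T_i)\le\sum_iH(X_{2,i}|U_i).\end{aligned}$$

*3) Description rate.* By the chain rule and (2),

$$\begin{aligned}H(\tilde A^n|W_2)&=\sum_i\big[H(G_i|W_2\tilde A^{i-1})+H(A_iB_i|X_{2,i}G_i)\big],\\H(\tilde B^n|W_2)&=\sum_i\big[H(G_i|W_2\tilde B^{i-1})+H(B_i|X_{2,i}G_i)\big].\end{aligned}$$

The difference is $H(\tilde A^n|W_2\tilde B^n)$. Comparing it with (10), and then using (12), gives

$$\begin{aligned}\sum_iI(V_i;\tilde A_i|\tilde B_i)&=\sum_i\big[H(G_i|W_2\tilde B^{i-1})-H(G_i|W_2\tilde A^{i-1})\big]\\&\le\sum_i\big[H(G_i|X_{2,i}U_i)-H(G_i|W_2T_i)\big]\\&=\sum_iI(T_i;G_i|X_{2,i}U_i).\end{aligned}\tag{13}$$

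*4) Leakage.* By (2), $H(\tilde A_i|X_{1,i}X_{2,i}Y_i)=H(\tilde A_i|X_{2,i}\tilde E_i)$. Thus

$$\begin{aligned}n\Lambda_n&\ge\sum_iH(\tilde A_i|X_{2,i}\tilde E_i)-H(\tilde A^n|W_2\tilde E^n)\\&=\sum_i\big[I(K_i;\tilde A_i|X_{2,i}\tilde E_i)+I(V_i;\tilde A_i|K_i\tilde B_i)\big].\end{aligned}\tag{14}$$

The equality follows from (11) and the fact that $K_i$ contains $(W_2,\tilde B^{i-1})$ and so determines $X_{2,i}$. This is the reason for reversing time in Lemma 2. It lets us condition on $X_{2,i}$ without revealing $X_2^n$ to the receiver, which could increase the leakage.

*5) Single letters.* Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $U=(Q,U_Q)$, $T=(Q,T_Q)$, $K=(Q,K_Q)$ and $V=(Q,V_Q)$, and take the channel variables at time $Q$.

By (2), $Q-(X_2,G)-(A,B,E,S_1,S_2)$. So (13) and (14) become

$$I(V;\tilde A|\tilde B)\le I(T;G|X_2U),\qquad\Lambda_n\ge I(K;\tilde A|X_2GE)+I(V;\tilde A|K\tilde B).$$

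Apply Lemma 3 with $E'=(X_2,G,E)$. The resulting $V^*$ satisfies (6a) and

$$\Lambda_n\ge I(V^*;AB|X_2GE).\tag{15}$$

Step 2 gives (6b) and (6c) up to $\epsilon_n$. Lemma 1, (15) and $I(X_1X_2;Y|Q)\le I(X_1X_2;Y)$ give (6d) up to $\epsilon_n$.

The estimate $\hat S_{2,Q}$ is a function of $(V,\tilde B)$, and hence of $(V^*,\tilde B)$. Since $S_{1,i}-Z_{1,i}-(W_1,Z_1^n)$, transmitter 1 cannot beat its best symbolwise estimator. So (7) holds with the distortions of the code.

Each expression in (6) and (7) depends only on the law of $(U,T,X_1,X_2,Y)$ or on that of $(V^*,Z_1,E,S_1,S_2)$. Both laws are unchanged if $V^*$ is redrawn from $P_{V^*|Z_1}$. Together with (12), this gives the required factorization.

Finally, apply the support lemma three times.

- Reduce $V^*$, preserving $P_{Z_1}$, its two information terms and the distortion.
- For each $u$, reduce $T$, preserving $P_{X_1|U=u}$, $H(G|X_2,T,U=u)$ and $I(X_1;Y_0G|X_2,T,U=u)$.
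- Reduce $U$, preserving $P_{X_1X_2}$ and the right sides of (6a)–(6c).

This yields the stated cardinalities. Compactness then allows $n\to\infty$ along a subsequence. ∎

### C. Proof of Corollary 1

In a passive channel, $(X_2,G)$ is independent of $(A,B,E,S_2)$. The variable $V'=(V,X_2,G)$ therefore satisfies $V'-(A,B)-(E,S_2)$ and

$$I(V;AB|X_2GE)=I(V';AB|E)\ge L^\circ(D_2),$$

where the inequality takes both layers in (5) equal to $V'$. This proves (8).

The same argument applied to (15), with lower semicontinuity, gives $\liminf\Lambda_n\ge L^\circ(D_2)$ for every admissible code sequence. If the sequence attains (8), Lemma 1 gives $\limsup\Lambda_n\le L^\circ(D_2)$.

For tightness, Lemma 3 provides a test channel $P_{V|AB}$ that meets $D_2$ with $I(V;AB|E)\le L^\circ(D_2)$. Take $T=X_1$, $R_1=0$ and $R_2=C-L^\circ(D_2)$. This rate is nonnegative because

$$L^\circ(D_2)\le H(A|B)\le I(X_1;G|X_2U)\le C.$$

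Since $I(V;A|B)\le H(A|B)$, all of (6) holds. ∎

## Appendix C: Proof of Theorem 2

### A. Converse

The message $W_2$ is independent of $(W_1,Y_1^n,E^n)$. Hence

$$n(R_2-\epsilon_n)\le I(W_2;Y_2^n|W_1Y_1^nE^n)\le\sum_iI(X_{2,i};Y_{2,i})\le nC_2.$$

Lemma 1 gives $R_1+R_2-\epsilon_n\le\lambda m+C_2-\Lambda_n$.

Let $\mathcal N$ be the set of unerased times. It is independent of $(W,A^n,E^n)$, and $X_1^n$ is a function of $(W_1,A^n)$. By (4) and the chain rule,

$$\begin{aligned}n\Lambda_n&\ge I(A^n;Y_1^n|WE^n)=H\big((X_{1,i})_{i\in\mathcal N}\,\big|\,WE^n\mathcal N\big)\\&\ge\sum_i\Pr(i\in\mathcal N)\,H(X_{1,i}|X_1^{i-1}WE^n)=\lambda H(X_1^n|WE^n).\end{aligned}$$

Apply Lemma 2 to $(A,B,E,S_2)$ with $F=(W,X_1^n)$. By (11),

$$H(X_1^n|WE^n)=I(F;A^n|E^n)=\sum_i\big[I(K_i;A_i|E_i)+I(V_i;A_i|K_iB_i)\big].$$

The estimate $\hat S_{2,i}$ is a function of $(F,B^n)$, and hence of $(V_i,B_i)$. So the $i$th summand is at least $L(\mathbb E[d_2(S_{2,i},\hat S_{2,i})])$. Convexity and lower semicontinuity give $\liminf\Lambda_n\ge\lambda L(D)$, which proves part 1.

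### B. The Coding Scheme

**Lemma 4.** *Let $J=f(A^\ell)$, and let an estimator $\psi(J,B^\ell)$ have expected per-letter distortion at most $D$. If $m\ge\ell\log|\mathcal A|$ and $(1-\lambda)m\ge\log|\mathcal A|+C_2$, then*

$$\mathcal C_m(D)\supseteq\mathcal R_m\big(\lambda H(J|E^\ell)/\ell\big).$$

*Proof:* Label the values of $J$, of which there are at most $|\mathcal A|^\ell$, by distinct $m$-bit strings. Divide time into frames of $\ell$ uses, and let $J_t$ describe frame $t$. In frame $t+1$, transmitter 1 sends the $\ell$ packets

$$M_{t+1}\oplus(J_t,0,\dots,0),$$

where $M_{t+1}\in\{0,1\}^{m\ell}$ is a symbol of its data codeword.

The receiver pairs the outputs $Y_1$ of frame $t+1$ with the side information of frame $t$. This defines a memoryless channel with input $M$. For uniform $M$, its mutual information is

$$\ell r\triangleq\lambda\ell m-\lambda H(J|E^\ell).$$

The channel from $M$ to transmitter 2 is also memoryless. Its mutual information is

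$$\ell m-H(J)\ge\ell(m-\log|\mathcal A|)\ge\ell(r+C_2).$$

Given a pair in the stated region, write $R_1=R'+R''$ with $0\le R'\le r$ and $0\le R''\le C_2-R_2$. Reduce all positive rates slightly. Use a uniform random codebook for $M$ over blocks of many frames, with decode-and-forward relaying [14].

Transmitter 2 decodes the codeword, since its rate is below $r+C_2$. In the next block it sends the part of rate $R''$, together with its own message, over its link. The receiver then decodes the remaining part, of rate $R'$, over the first channel.

Transmitter 2 subtracts the decoded codeword, recovers every $J_t$, and applies $\psi$. Decoding errors and boundary frames and blocks have vanishing effect on the rates and on the bounded distortion. ∎

### C. Proof of Part 2

Since $L$ is convex, it is continuous above $D_{\min}$. Fix $\eta>0$ and choose $D'\in(D_{\min},D)$ with $L(D')\le L(D)+\eta$. Let $(K,V,g)$ attain $L(D')$. We use the two-layer construction of [9], without binning the first layer for transmission.

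Generate $2^{\ell(I(K;A)+\eta)}$ sequences $k^\ell$. Superimpose on each of them $2^{\ell(I(V;A|K)+\eta)}$ sequences $v^\ell$, placed at random in $2^{\ell(I(V;A|KB)+2\eta)}$ bins. The encoder finds a pair jointly typical with $A^\ell$. Let $J$ consist of the index $J'$ of $k^\ell$ and the bin of $v^\ell$. For the analysis only, also place the indices $J'$ at random in $2^{\ell(I(K;A|E)+2\eta)}$ bins.

By the covering, conditional typicality and packing lemmas [13], the following hold with probability tending to one as $\ell\to\infty$.

- The chosen pair is jointly typical with $(A^\ell,B^\ell,E^\ell,S_2^\ell)$.
- The sequence $v^\ell$ can be decoded from $(J,B^\ell)$.
- The index $J'$ can be decoded from its bin and $E^\ell$.

Fix a codebook for which this is so. For a small typicality parameter and large $\ell$, applying $g$ symbolwise gives distortion at most $D$. By the third property and Fano's inequality,

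$$\tfrac1\ell H(J|E^\ell)\le I(K;A|E)+I(V;A|KB)+5\eta\le L(D)+6\eta.$$

Take $\eta=\delta/6$. With this $\ell$ fixed, Lemma 4 applies to all sufficiently large $m$.

### D. Proof of Part 3

Zero distortion forces $H(A|VB)=0$. The objective in (5) then equals

$$H(A|E)+I(A;E|K)-I(A;B|K).$$

By the more capable condition this is at least $H(A|E)$, with equality for $K=V=A$. So $L(0)=H(A|E)$. Part 1 gives one inclusion, and Lemma 4 with $\ell=1$ and $J=A$ gives the other. ∎

## Appendix D: Proof of Proposition 1

Every point of the inner bound [4, Theorem 1] has sum rate at most $I(X_1X_2;Y)$ minus (1). There $V_{1,c}$ is generated from $(U,U_1,U_2,X_1,Z_1)$, and transmitter 2 estimates from $(X_2,U_1,Z_2,V_{1,c})$.

On a packet channel, put $K=V=(U,U_1,U_2,X_1,X_2,V_{1,c})$. Then $V-A-(B,E,S_2)$, the estimate is a function of $(V,B)$, and (1) equals $I(V;A|E)$. By (5) this is at least $L(D)$. Since $I(X_1X_2;Y)\le\lambda m+C_2$, the first claim follows.

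With constant auxiliaries and independent inputs, the outer bound [4, Theorem 3] contains all pairs with

$$R_k\le I(X_k;YZ_1Z_2|X_{\bar k}),\qquad R_1+R_2\le I(X_1X_2;Y),$$

provided two conditions hold for each $k$. The distortion $D_k$ must be attainable from $(X_1,X_2,Z_1,Z_2)$, and the rate-distortion function of $S_k$ at $D_k$ must not exceed $I(S_kX_{\bar k};Z_k|X_k)$.

Take $X_1$ uniform and $X_2$ capacity-achieving. The three rate bounds are $m$, $C_2$ and $\lambda m+C_2$, and the first is redundant by the assumption on $m$. Both conditions hold because $D\ge D_{\min}$ and $I(S_2X_1;Z_2|X_2)\ge m\ge\log|\mathcal S_2|$. ∎

The same evaluation with uniform inputs shows that in Examples 1 and 2 the outer bound contains all pairs with $R_1+R_2\le2$.
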